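# Smallest Winning Strategies in Energy Parity Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Winning an energy parity game may require exponential memory. We study how much memory a *given* game requires. Our results are: (a) for every fixed number of priorities, a winning strategy whose memory is within a polynomial factor of the minimum for that game can be computed, in succinct form, in polynomial time with an oracle for energy games; (b) when the number $d$ of priorities is part of the input, approximating the minimum within a factor $2^{\gamma d}$ is NP-hard for some $\gamma>0$; and (c) deciding whether $k$ memory values suffice, with $k$ in binary, is PSPACE-complete if the memory is updated on edges and NEXPTIME-complete if it is updated on states, in both cases already for Büchi conditions. The results carry over to finite-memory strategies in mean-payoff parity games.

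## 1 Introduction

In reactive synthesis, a controller is extracted from a winning strategy in a game on a graph, and the memory of the strategy becomes the state space of the controller. Energy parity games model controllers that must meet an $\omega$-regular specification without exhausting a resource. The specification is a parity condition, and the resource level is an initial credit plus the sum of the weights seen so far.

Chatterjee and Doyen [7] proved that the winner of these games can be decided in NP ∩ coNP. They showed that $n\cdot d\cdot W$ memory values suffice for $n$ states, $d$ priorities and largest weight $W$, and that some games need $2(n-1)W+1$. These are worst-case bounds. A particular game may be won with exponentially less memory, and a strategy that tracks the energy level unit by unit is then exponentially too large.

In this paper, we ask for a smallest winning strategy of the game at hand. We have not found this question in the literature. It is an optimization over objects of exponential size, so the direct upper bound is NEXPTIME. Our contributions are the following, where $L$ is the length of the input.

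1. *Strategy complexity.* For each power of two $N$ we define an ordinary energy game, the *loan game*, in which the opponent may force loans of energy on player 1 and then charge fees. The least $N$ for which player 1 wins it equals the minimum memory up to a factor $L^{O(d)}$. For fixed $d$, the loan game has size polynomial in $L$ and $\log N$.

2. *Computational complexity.* Deciding whether $k$ memory values suffice ($k$ in binary) is NEXPTIME-complete for the transducers of [7], which read states. It is PSPACE-complete for transducers that read edges, although the two minima differ by a factor of at most $n+1$. Both lower bounds hold for energy Büchi games.

3. *Algorithm.* By solving $O(L)$ energy games of size $L^{O(d)}$, we compute a winning strategy whose memory is within a factor $L^{O(d)}$ of the minimum. For transducers that read states, the factor $n^{1/2-\varepsilon}$ is NP-hard to achieve even when $d=2$. For unbounded $d$ and both kinds of transducers, so is the factor $2^{\gamma d}$, for some constant $\gamma>0$.

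4. *Mean-payoff parity games.* The same results hold for the least finite memory that ensures a given mean-payoff threshold together with a parity condition.

*Relation to earlier work.* Since [7], the time needed to decide the winner has been reduced to pseudo-quasi-polynomial [11] and, in recent preprints, to quasi-polynomial [15, 16]. These results do not compare the memory used with the optimum of the instance. Finding small strategies or witnesses is known to be NP-hard in other settings, such as memoryless strategies in multi-dimensional energy games [8], memory structures for regular objectives [6], and lassos in $\omega$-automata [12].

The loan game builds on several known ideas. Parity can be replaced by bounded counters [3], and the counters can be treated as extra energy dimensions [10]. Our power-of-two budgets follow the tree coding of Jurdziński and Lazić [13], and letting a player choose which level to advance recalls Lehtinen's register games [14]. The new step is to fold all the counters into the single existing energy dimension, so that only the logarithm of their range enters the size of the game.

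## 2 Definitions

**Games.** An *energy parity game* $G$ has a finite set $Q=Q_1\uplus Q_2$ of states, an initial state $q_0$, edges $E\subseteq Q\times Q$, priorities $p:Q\to\{0,\dots,d-1\}$ and weights $w:E\to\mathbb Z$ written in binary. Every state has a successor, and player $i$ chooses the successor at the states in $Q_i$. A strategy of player 1 is *winning* if there is a finite credit $c_0$ such that, in every outcome from $q_0$, all prefixes have weight at least $-c_0$ and the least priority seen infinitely often is even.

We write $n=|Q|$, $W\ge1$ for the largest absolute weight (or 1 if all weights are 0), and $L$ for the length of the encoding of $G$. We assume $2\le d\le n+1$ and put $h=\lfloor d/2\rfloor$, so the odd priorities are $2j-1$ for $1\le j\le h$. *Energy Büchi games* are the case $d=2$.

An *energy game* has no parity condition. If player 1 wins it, he wins with a memoryless strategy [5]. To *solve* it is to find such a strategy or report that none exists.

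**Transducers.** As in [7], a *transducer* consists of a finite set $M$ of memory values, an initial value $m_0$, an update function $M\times Q\to M$ and a next-move function $M\times Q_1\to Q$. Both functions are applied to the current value and the current state. In an *edge transducer*, the update function has type $M\times E\to M$ and reads the edge being taken.

Let $\mathsf{mem}(G)$ and $\mathsf{emem}(G)$ be the least $|M|$ of a winning transducer and of a winning edge transducer. If player 1 wins, then $\mathsf{mem}(G)\le ndW$ [7, Theorem 1].

**Strategy graphs.** A *strategy graph* is a finite graph in which every node lies over a state and every edge over an edge of $G$, with the following properties.

- All nodes are reachable from a root over $q_0$.
- A node over $q\in Q_1$ has exactly one successor.
- A node over $q\in Q_2$ has exactly one successor over each successor of $q$.

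Priorities and weights are inherited from $G$. The graph is *winning* if every cycle has nonnegative weight and even least priority. Its *width* is the largest number of nodes over one state.

**Lemma 1.**
1. *A winning strategy graph with at most $N$ nodes has a potential $f$, with values in $\{0,\dots,NW\}$, such that $f(x)+w(x,y)\ge f(y)$ on every edge.*
2. *$\mathsf{emem}(G)$ is the least width of a winning strategy graph.*
3. *$\mathsf{emem}(G)\le\mathsf{mem}(G)\le n\cdot\mathsf{emem}(G)+1$.*

*Proof.* For (1), let $-f(x)$ be the least weight of a finite, possibly empty, path from $x$.

The reachable part of the product of $G$ with a transducer of either kind is a strategy graph of width at most $|M|$. The transducer is winning iff this graph is: a bad cycle can be repeated forever, and if there is none then the potential of the root is a sufficient credit. Conversely, an edge transducer can follow a strategy graph by storing the index of the current node among the nodes over its state. A transducer can do so by storing the previous node, with one more value for the start. ∎

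**Ranks.** Let $H$ be a winning strategy graph. For $1\le j\le h$, let $H_j$ keep only the edges that leave nodes of priority at least $2j-1$. Let $C_j(x)$ be the strongly connected component of $x$ in $H_j$, and let $C_0(x)$ be the set of all nodes. Then $C_j(x)\subseteq C_{j-1}(x)$. Number the components of $H_j$ injectively in reverse topological order, and let $r_j(x)$ be the number of $C_j(x)$. No cycle has least priority $2j-1$, so:

> (R) An edge leaving a node of priority at least $2j-1$ does not increase $r_j$. It strictly decreases $r_j$ if that priority is exactly $2j-1$.

## 3 Strategy Complexity of a Given Game

In this section we characterize the minimum memory up to a factor $L^{O(d)}$. The idea is easiest to see in Büchi games. A winning strategy graph with $N$ nodes visits priority 0 at least once every $N$ steps, but enforcing this deadline directly takes an exponential counter. Instead, we let player 2 lend about $u$ units of energy, at a scale $u$ of her choice, and charge $u/N$ per step until priority 0 is seen.

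A player who meets the deadline is not harmed by such loans. Conversely, a player who survives all loans can imagine them and keep the fees. After $O(N)$ steps the fees finance a loan twice as large, and only polynomially many scales are needed.

**Parameters.** Fix $N=2^\ell$. Let $\eta$ be the least positive integer such that $2^\eta>nR$, where
$$S=\eta+\ell+\lceil\log_2W\rceil+n,\qquad R=N\cdot\big(7(S+1)\big)^h\cdot(\ell+1)^{h-1}.$$
Since $h\le n$, both $\eta$ and $S$ are $O((L+\ell)^2)$, and $R=N\cdot(L+\ell)^{O(h)}$. Put $u_s=2^{s-\eta}$. Then
$$nR\cdot u_0<1,\qquad\text{and}\qquad u_s\ge NW\ \text{ for } s\ge S-n. \tag{1}$$

**The loan game $G[N]$.** A *setting* $\kappa$ consists of a *phase* $s_j\in\{0,\dots,S\}$ for each *level* $j\in\{1,\dots,h\}$, and of *budgets*
$$N=b_0\ge b_1\ge\dots\ge b_h=1$$
that are powers of two. We write $\theta_j=b_j/b_{j-1}$. The game starts in $q_0$, with all phases 0 and with budgets chosen by player 1. A *turn* from $(q,\kappa)$ has five steps.

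1. The owner of $q$ chooses an edge $(q,q')$, and $w(q,q')$ is added to the energy.
2. Player 1 either *ticks* a level $j\le\lceil p(q)/2\rceil$ or *passes*. He may pass only if $p(q)$ is even, and we then put $j=p(q)/2$.
3. After a tick, player 2 may *raise* $s_j$ by one. If she does, player 1 receives the *loan* $3u_{s_j}$, for the new value of $s_j$. A raise beyond $S$ leads to a sink with a negative self-loop.
4. Every level $i>j$ is *reset*, that is, $s_i$ becomes 0. Player 1 chooses new budgets. He must keep $b_0,\dots,b_{j-1}$ after a tick, and $b_0,\dots,b_j$ after a pass.
5. After a tick, if now $s_j>0$, player 1 pays the *fee* $\theta_ju_{s_j}$, computed in the new setting.

The next turn starts from $q'$ and the new setting. There is no parity condition. Recording the intermediate choices in the state and multiplying the weights by $2^\eta N$ makes $G[N]$ an energy game of size $(L+\ell)^{O(h)}$.

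**Lemma 2.** *If $G$ has a winning strategy graph $H$ with at most $N$ nodes, then player 1 wins $G[N]$.*

*Proof.* For a node $x$, put $b_0(x)=N$ and $b_h(x)=1$. For $0<j<h$, let $b_j(x)$ be the least power of two that is at least $|C_j(x)|$. For all $1\le j\le h$,
$$b_j(x)/b_{j-1}(x)\le 2\,|C_j(x)|/|C_{j-1}(x)|. \tag{2}$$

Player 1 maintains a current node $x$ over the current state, starting at the root, and always chooses the budgets of the current node. In step 1 he follows $H$, so the turn determines an edge $(x,y)$ of $H$. He ticks the least level $j\le\lceil p(x)/2\rceil$ with $r_j(y)<r_j(x)$, and passes if there is none. By (R), he passes only when $p(x)$ is even.

The new current node is $y$, with one exception. If player 2 raises $s_j$ to a value at least $S-n$, he *jumps*: among the nodes of $C_{j-1}(y)$ over the same state as $y$, he takes one with least $r_j$.

By (R), a pass preserves the components $C_0,\dots,C_j$ of the current node. A tick of level $j$, with or without a jump, preserves $C_0,\dots,C_{j-1}$ and strictly decreases $r_j$. In particular, the choice of budgets is legal.

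Fix a level $i$. Call a *period* a maximal sequence of consecutive turns that do not reset $i$. A period starts with $s_i=0$. Throughout it, $C_{i-1}(x)$ is a fixed set $C$, and $r_i(x)$ changes only at the ticks of $i$, where it strictly decreases. This has two consequences.

First, the jumps made at level $i$ in one period land over distinct states. Indeed, their targets have distinct ranks $r_i$, and each has the least rank in $C$ over its state. So there are at most $n$ such jumps, and $s_i$ never exceeds $S$.

Second, the nodes reached by the ticks of $i$ in one period lie in distinct components of $H_i$ inside $C$. By (2), the values $\theta_i$ after these ticks sum to at most 2. Hence the fees of level $i$ in any one phase $s>0$ of the period total at most $2u_s$. The loan $3u_s$ that opens the phase is received before these fees, and leaves at least $u_s$ to spare.

A jump increases the potential $f$ of Lemma 1 by at most $NW$. By (1), this is covered by the spare part of the accompanying loan. Therefore, with the potential of the root as initial credit, the energy is at least $f(x)$ at the start of every turn and is never negative. ∎

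**Lemma 3.** *If player 1 wins $G[N]$, then $G$ has a winning strategy graph of width at most $R$.*

*Proof.* Fix a memoryless winning strategy $\sigma$ in $G[N]$. We construct a graph with nodes $(q,\kappa,a_1,\dots,a_h)$, where the *counter* $a_j$ is a multiple of $\theta_j$ in $[0,6]$. The root has the initial setting chosen by $\sigma$ and all counters 0.

An edge of the graph simulates one turn. Player 1 follows $\sigma$, and the counters decide step 3 and evolve as follows.

- At a tick of level $j$, the phase is raised iff $a_j=6$, and in that case $a_j$ is set to 0.
- Once the new budgets are chosen, the counter of the ticked level $j$ moves up to the least multiple of the new $\theta_j$ that is strictly greater than $a_j$.
- The counters of reset levels become 0.

The number 6 is a multiple of every $\theta_j$, and $\theta_i$ is unchanged when level $i$ is neither ticked nor reset. So the counters keep the required form. The sink is never reached, because $\sigma$ is winning. The reachable nodes therefore form a strategy graph.

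There are at most $(S+1)^h(\ell+1)^{h-1}$ settings. Each admits $\prod_j(6/\theta_j+1)\le7^hN$ vectors of counters, so the width is at most $R$.

Suppose that a cycle has least priority $2i-1$. The turn from a node of that priority ticks a level at most $i$. Let $j\le i$ be the least level ticked on the cycle. No tick on the cycle resets $j$. No pass does either, since passes occur at priorities at least $2i$. Thus $(s_j,a_j)$ never decreases lexicographically along the cycle, and it increases at each tick of $j$. This is a contradiction.

For the weights, let $\Phi=\sum_ja_ju_{s_j}$. A raise from $s$ to $s+1$ lowers $\Phi$ by $6u_s=3u_{s+1}$, which is the loan. Moving a counter up adds at most $\theta_ju_{s_j}$, which is the fee if $s_j>0$ and is at most $u_0$ otherwise. Resets do not increase $\Phi$. Along a simple cycle, of length $t\le nR$, we obtain
$$0\le\text{fees}-\text{loans}+t\,u_0 .$$
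The cycle can be repeated forever in an outcome of $\sigma$, so its weight $w^*$ in $G$ satisfies $w^*+\text{loans}-\text{fees}\ge0$. Hence $w^*\ge-t\,u_0>-1$ by (1). As $w^*$ is an integer, $w^*\ge0$. ∎

**Theorem 1 (Strategy Complexity).** *Player 1 wins $G$ iff he wins $G[N]$ for some power of two $N$. In that case the least such number $N^*$ satisfies*
$$N^*/(2n)\ \le\ \mathsf{emem}(G)\ \le\ \mathsf{mem}(G)\ \le\ N^*\cdot L^{O(d)}.$$

*Proof.* If player 1 wins $G$, there is a winning strategy graph with at most $n\cdot\mathsf{emem}(G)$ nodes. Lemma 2 gives $N^*\le2n\cdot\mathsf{emem}(G)\le2n^2dW$, so $\log N^*=O(L)$. The converse and the upper bound follow from Lemmas 3 and 1. ∎

## 4 Computational Complexity of Memory Minimization

We now determine the complexity of the exact problem. Throughout, $k$ is written in binary. We begin with edge transducers, where an exponential strategy graph can be checked without being stored.

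**Lemma 4.** *Deciding whether $\mathsf{emem}(G)\le k$ is in PSPACE.*

*Proof.* Consider a sequence $(q_1,c_1),\dots,(q_T,c_T)$ in $Q\times\{0,\dots,nkW\}$ in which $q_0$ occurs and no state occurs more than $k$ times. For $0\le j\le h$, let its indices be partitioned into intervals called *$j$-blocks*. There is one 0-block, and each $(j-1)$-block is a union of $j$-blocks. Put
$$V_t(q)=\min\{c_{t'}\mid 1\le t'\le t,\ q_{t'}=q\},\qquad\min\emptyset=\infty .$$
If $p(q_t)=2j$, let $\bar t$ be the last index of the $j$-block of $t$. If $p(q_t)=2j-1$, let $\bar t$ be the first index of that block minus one. The sequence with its blocks is a *certificate* if, for every $t$, the inequality
$$c_t+w(q_t,q')\ge V_{\bar t}(q') \tag{3}$$
holds for some successor $q'$ when $q_t\in Q_1$, and for all successors $q'$ when $q_t\in Q_2$.

A winning strategy graph of width at most $k$ gives a certificate. List its nodes, with their states and potentials, in increasing lexicographic order of $(r_1,\dots,r_h)$. Let the $j$-blocks group the nodes with equal $(r_1,\dots,r_j)$. By (R), the successors of node $t$ have index at most $\bar t$, which gives (3).

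Conversely, take the indices of a certificate as nodes. For each required $q'$, join $t$ to an index $t'\le\bar t$ that attains $V_{\bar t}(q')$. By (3), all cycles have nonnegative weight. An edge from priority at least $2j-1$ never leads to a later $j$-block, and an edge from priority $2j-1$ leads to an earlier one. So no cycle has least priority $2j-1$. The part reachable from a node over $q_0$ is a winning strategy graph of width at most $k$.

A nondeterministic machine can guess a certificate from left to right. It stores the number of occurrences of each state and the current vector $V_t$. For each of the $h+1$ open blocks, it also stores the vector before the block and a guess of the vector at its end, verified when the block closes. This suffices to check (3), and Savitch's theorem concludes. ∎

The lower bounds of this section use Büchi games in which the initial state $g$ is the only state of priority 0, and some other states are *marked*. Fix a winning strategy graph of such a game. Every cycle in it contains a *$g$-node*, meaning a node over $g$. Moreover, some $g$-node is *solvent*: all paths from it to the next $g$-node have nonnegative weight. Otherwise we could concatenate negative paths into a negative cycle.

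Let $\lambda(x)$ be the least number of marked nodes on a path from $x$ to a $g$-node, counting $x$ itself. Thus $\lambda=0$ on $g$-nodes. A *follower* of $x$ is a node that, on some path from $x$, is the first marked node or $g$-node strictly after $x$.

**Lemma 5.** *Suppose that some marked node has $\lambda\ge K$. Then for each $1\le t\le K$ there is a marked node $x_t$ such that:*
1. *every marked node reached from $x_t$ by a nonempty path avoiding $g$ has $\lambda<t$;*
2. *every follower of $x_t$ has $\lambda=t-1$.*

*Proof.* The graph without its $g$-nodes is acyclic. Among the marked nodes with $\lambda\ge t$, let $x_t$ be the last in a topological order. This gives (1). A follower $y$ satisfies $t\le\lambda(x_t)\le1+\lambda(y)$ and $\lambda(y)<t$, which gives (2). ∎

**Lemma 6.** *Deciding whether $\mathsf{emem}(G)\le k$ is PSPACE-hard for energy Büchi games.*

*Proof.* In a *punctual reachability game* we are given a game graph on a set $V$, a state $v_0$, a set $F\subseteq V$ and a number $T$ in binary. Player 1 must be in $F$ after exactly $T$ moves from $v_0$. Deciding the winner is PSPACE-complete [2, Theorem 1]. By adding a new initial state if needed, we assume $T=2k-1$. Put $D=2k$.

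The game $G$ has a state $g$, a player-2 state $s$, and states $a(v,i),b(v,i),c(v,i)$ for $v\in V$ and each *layer* $i\in\{0,1\}$. The $a$-states belong to player 1, the $b$-states to player 2, and $c(v,i)$ to the owner of $v$. The edges are:

| Edge | Weight |
|---|---|
| $g\to s$, $\ a(v,i)\to b(v,i)$, $\ b(v,i)\to c(v,i)$ | $0$ |
| $s\to a(v,0)$ | $D$ if $v=v_0$, otherwise $D+1$ |
| $c(v,i)\to a(v',1-i)$, for each successor $v'$ of $v$ | $D$ |
| $b(v,i)\to a(v',1-i)$, for each $v'\in V$ | $D+1$ |
| $a(v,i)\to g$ | $-2kD$ if $v\in F$, otherwise $-2kD-1$ |

Suppose that player 1 wins the punctual game. He has a winning strategy that depends only on the state and the time, and we extend it arbitrarily to all such pairs. In $G$ he follows it, and returns to $g$ from the $2k$-th $a$-state. Each state occurs at no more than $k$ times, so the width is at most $k$. A tour from $g$ to $g$ either uses an edge of weight $D+1$ or returns from $F$. In both cases its weight is nonnegative.

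Conversely, take a winning strategy graph of width at most $k$, and mark $s$ and the $a$-states. A tour with fewer than $2k$ visits to $a$-states has weight at most $(2k-1)(D+1)-2kD<0$. So the successor $z$ of a solvent $g$-node has $\lambda(z)\ge2k+1$, and Lemma 5 applies with $K=2k+1$.

For $1\le t\le2k$, the followers of $x_{t+1}$ have $\lambda=t>0$, so $x_{t+1}$ does not move to $g$. Its followers therefore include a node over every $a$-state of one layer. Over all $t$, this gives $2k|V|$ distinct $a$-nodes, which is all that the width allows. Hence every $a$-node $x$ has $1\le\lambda(x)\le2k$ and is a follower of $x_{\lambda(x)+1}$, and its layer is determined by $\lambda(x)$.

Let $y$ be a follower of an $a$-node $x$. Then $\lambda(y)\ge\lambda(x)-1$ by definition, and $\lambda(y)\le\lambda(x)$ by Lemma 5(1). Also $\lambda(y)\ne\lambda(x)$, because $y$ is a $g$-node or lies in the other layer. Thus $\lambda(y)=\lambda(x)-1$.

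The followers of $z$ have $\lambda=2k$, so every path from $z$ to the next $g$-node visits exactly $2k$ $a$-nodes. By solvency, those paths that use no edge of weight $D+1$ return from $F$. They form a winning strategy in the punctual game. ∎

A transducer that reads states passes the same memory value to all successors of a player-2 state. We show that this turns minimization into a packing problem.

**Round games.** Let $A$ be a finite acyclic graph without isolated vertices. Call its sources *entries* and its sinks *exits*. The exits belong to player 1, the other vertices belong to either player, and all weights are 0. The Büchi game $G(A,K)$ adds to $A$:

- the player-1 state $g$;
- an edge of weight 1 from $g$, and from every exit, to every entry;
- an edge of weight $-K$ from every exit to $g$.

Take the product of $A$ with any transducer that has memory set $M$. The part reachable from a single node $(m,v)$, where $v$ is an entry, is called a *round over $M$*.

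**Lemma 7.** *$\mathsf{mem}(G(A,K))\le k$ iff there are $K$ pairwise node-disjoint rounds over a set $M$ of size $k$.*

*Proof.* Disjoint rounds can be realized by a single transducer. Send $(m_0,g)$ to the entry of the first round, the exits of each round to the entry of the next, and the exits of the last round to $(m_0,g)$. Every cycle then visits $g$ and has weight 0.

Conversely, take the strategy graph of a winning transducer and mark the entries. The successor of a solvent $g$-node has $\lambda\ge K$. Consider the rounds that start at the nodes $x_1,\dots,x_K$ of Lemma 5. If those of $x_t$ and $x_{t'}$ share a node, they share an exit node. Its successor is a follower of both $x_t$ and $x_{t'}$, so $t=t'$. ∎

**Lemma 8.** *Deciding whether $\mathsf{mem}(G)\le k$ is NEXPTIME-hard for energy Büchi games.*

*Proof.* The following problem is NEXPTIME-hard [4, Section 6.1]. We are given a set of tiles, horizontal and vertical compatibility relations, and a word of $\ell$ tiles. The question is whether the torus $(\mathbb Z/2^\ell\mathbb Z)^2$ has a compatible tiling whose first row starts with that word.

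A *record* is a bit string that encodes a cell and a tile. There is a polynomial-size Boolean formula $\varphi(U^1,U^2,U^3)$ in negation normal form, over three records, which says that:

- the cells of $U^2$ and $U^3$ are the right and upper neighbours of the cell of $U^1$;
- their tiles are compatible with the tile of $U^1$;
- $U^1$ respects the initial word.

Write $\langle j,i,b\rangle$ for the literal "bit $i$ of $U^j$ equals $b$", where $0\le j\le3$. Put $\psi_j=\bigwedge_i(\langle j,i,0\rangle\vee\langle j,i,1\rangle)$.

The graph $A$ contains the syntax trees of $\psi_0$ and of $\varphi\wedge\psi_1\wedge\psi_2\wedge\psi_3$, with equal literals identified. Their roots are the entries *write* and *read*. Disjunctions belong to player 1, while conjunctions and literals belong to player 2. The exits are $z_0,\dots,z_3$ and $y_{j,i,b}$ for $1\le j\le3$. The literals have the following successors:
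$$\langle0,i,b\rangle\ \to\ z_0,\ y_{1,i,1-b},\ y_{2,i,1-b},\ y_{3,i,1-b};\qquad\quad\langle j,i,b\rangle\ \to\ z_j,\ y_{j,i,b}\quad(j\ge1).$$
Let $k=4^\ell$. By Lemma 7 applied to $G(A,2k)$, it suffices to show that a tiling exists iff there are $2k$ disjoint rounds over a set of size $k$.

Given a tiling, let $M$ be the set of cells, and let $U(m)$ be the record of cell $m$. For each $m$ we take two rounds.

- The write round keeps the value $m$ and selects the literals that are true of $U(m)$.
- For the read round, let $m^1=m$, and let $m^2,m^3$ be its right and upper neighbours. The round keeps the value $m$ down to the literals and selects subformulas that are true of $(U(m^1),U(m^2),U(m^3))$. At $\langle j,i,b\rangle$ it updates the value to $m^j$.

Rounds of the same kind are disjoint, because each map $m\mapsto m^j$ is a bijection. A node $(m,y_{j,i,b})$ lies in a write round only if $b\ne U(m)_i$, and in a read round only if $b=U(m)_i$. So all $2k$ rounds are disjoint.

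Conversely, take $2k$ disjoint rounds. Each write round has a node over $z_0$, and each read round has nodes over $z_1,z_2,z_3$. So there are exactly $k$ rounds of each kind. Each has exactly one node over each of its $z$-states, and every node $(m,z_j)$ is used.

In the write round that contains $(m,z_0)$, all literals update the memory to $m$. For each $i$, pick a literal $\langle0,i,b\rangle$ of this round and put $U(m)_i=b$. The round then contains $(m,y_{j,i,1-U(m)_i})$ for all $j\ge1$.

Now consider a read round, with nodes $(m^j,z_j)$ for $j=1,2,3$. If it contains the literal $\langle j,i,b\rangle$, it contains $(m^j,y_{j,i,b})$, and disjointness forces $b=U(m^j)_i$. Thus all its literals are true, and $\varphi(U(m^1),U(m^2),U(m^3))$ holds.

Every $m$ is the value $m^1$ of some read round. So the set of cells of the records $U(m)$ is closed under right and upper neighbours, and is the whole torus. There are only $k$ values $m$, so each cell has exactly one record. By $\varphi$, the records form a tiling. ∎

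**Theorem 2 (Computational Complexity).** *For energy parity games and $k$ in binary, deciding $\mathsf{emem}(G)\le k$ is PSPACE-complete and deciding $\mathsf{mem}(G)\le k$ is NEXPTIME-complete. Both lower bounds hold for energy Büchi games.*

*Proof.* A transducer with $k$ values can be guessed in exponential time, and the cycle conditions can be checked in time polynomial in its strategy graph. The rest is Lemmas 4, 6 and 8. ∎

## 5 Algorithm for Nearly Smallest Strategies

By Theorem 2 and the nondeterministic time hierarchy, deciding $\mathsf{mem}(G)\le k$ is not in NP. For fixed $d$, approximation within a polynomial factor is no harder than solving energy games.

**Theorem 3 (Approximation).** *There is an algorithm that solves $O(L)$ energy games of size $L^{O(d)}$ and otherwise runs in time $L^{O(d)}$, with the following outcome. If player 1 loses $G$, it reports this. Otherwise it outputs a succinct description of a winning transducer with at most $L^{O(d)}\cdot\mathsf{emem}(G)$ memory values. Moves and updates can be computed from the description in time $L^{O(d)}$.*

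*Proof.* Solve $G[2^\ell]$ for $\ell=0,1,\dots,\lceil\log_2(n^2dW)\rceil$, and stop at the first game that player 1 wins. If there is none, he loses $G$, by Lemma 2 and the bound of [7]. Otherwise output the memoryless strategy found. The rules in the proof of Lemma 3 turn it into an edge transducer with at most $R$ values, and Lemma 1 gives a transducer with at most $nR+1$ values. The ratio follows as in Theorem 1. ∎

For Büchi games, $R=7N(S+1)$ and $S=O(n+\log W)$, so the edge transducer is within a factor $O(n(n+\log W))$ of optimal.

Energy games are solved by optimal memoryless strategies of mean-payoff games [5]. The preprint [15] computes such strategies in time $2^{O(\log^2L')}$ on inputs of length $L'$. With that algorithm, Theorem 3 takes total time $2^{O(d^2\log^2L)}$. No other statement in this paper depends on [15].

We next show that the dependence on $d$ cannot be removed.

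**Lemma 9.** *Let $\Gamma$ be a graph with vertices $1,\dots,r$ and at least one edge, and let $\tau(\Gamma)$ be the size of its smallest vertex cover. One can construct in polynomial time a game $G$ with $2r$ priorities such that $\mathsf{mem}(G)=\mathsf{emem}(G)=2^{\tau(\Gamma)}$.*

*Proof.* Put $B=2^r$ and $W_j=B^{r-j}$. From the initial state, player 2 chooses an edge of $\Gamma$. Player 1 chooses one of its endpoints $j$ and moves to one of two states:

- $\mathit{up}_j$, of priority $2j-1$, with weight $W_j$;
- $\mathit{down}_j$, of priority $2j-2$, with weight $-W_j$.

The play then returns to the initial state. All other weights are 0, and all other priorities are $2r-1$.

Given a vertex cover, player 1 stores one bit for each of its vertices. He always chooses an endpoint $j$ in the cover, and uses the bit to alternate between $\mathit{up}_j$ and $\mathit{down}_j$, starting with $\mathit{up}_j$. This is winning, so $\mathsf{mem}(G)\le2^{\tau(\Gamma)}$.

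For the lower bound, let $\Gamma'$ be obtained from $\Gamma$ by deleting edges. A *scheme* for $\Gamma'$ is a nonempty finite set $X$ with a function $f:X\to\mathbb Z$ and one move $x\to y$ for each $x\in X$ and each edge of $\Gamma'$. The move is labelled $\mathit{up}_j$ or $\mathit{down}_j$ for an endpoint $j$ of that edge. We require that $f(y)-f(x)$ is at most the weight of the label, and that the least priority of a label on any cycle is even.

By Lemma 1, the nodes over the initial state of a winning strategy graph form a scheme for $\Gamma$. So it suffices to prove that $|X|\ge2^{\tau(\Gamma')}$ for every scheme. We use induction on the number of edges of $\Gamma'$, the case of no edge being trivial.

By passing to a bottom strongly connected component, we may assume that $X$ is strongly connected. We may also assume $|X|<B$. Let $j$ be the least vertex that occurs in a label. Every move lies on a cycle, so the label $\mathit{down}_j$ occurs. Let $\Gamma''$ be $\Gamma'$ without the edges at $j$. It has fewer edges, and $\tau(\Gamma'')\ge\tau(\Gamma')-1$. We find two disjoint schemes for $\Gamma''$ inside $X$.

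Cut the interval $(\min f,\ \min f+W_j]$ into $B$ equal half-open parts. One part, say $(z,\,z+W_j/B]$, contains no value of $f$. Call $x$ *low* if $f(x)\le z$, and *high* otherwise. The source of a $\mathit{down}_j$ move has $f\ge\min f+W_j$, so it is high. In particular, both kinds of elements exist.

A move from low to high increases $f$ by more than $W_j/B$, so its label is $\mathit{up}_j$. Hence the low elements are closed under the moves for $\Gamma''$, and form the first scheme.

Suppose that from every high element, the moves for $\Gamma''$ can reach a low one. From every low element there is a path that stops at its first high element. This path contains no $\mathit{down}_j$ and ends with $\mathit{up}_j$. Alternating the two kinds of paths yields a cycle with least priority $2j-1$, which is impossible. So from some high element, the moves for $\Gamma''$ reach only high elements, and these form the second scheme. By induction, $|X|\ge2\cdot2^{\tau(\Gamma')-1}$. ∎

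**Theorem 4 (Limits of Approximation).**
1. *There is $\gamma>0$ such that, when $d$ is part of the input, it is NP-hard to approximate $\mathsf{mem}(G)$ or $\mathsf{emem}(G)$ within a factor $2^{\gamma d}$. The same holds for every factor polynomial in $L$.*
2. *For every $\varepsilon\in(0,1/2)$, it is NP-hard to approximate $\mathsf{mem}(G)$ within a factor $n^{1/2-\varepsilon}$ in energy Büchi games.*

*Proof.* (1) Vertex cover on graphs of bounded degree is NP-hard to approximate within some constant factor greater than 1 [1, 17]. Without isolated vertices, such graphs have $\tau=\Omega(r)$. So it is NP-hard to estimate $\tau$ within an additive error $2\gamma r$, for some $\gamma>0$. Apply Lemma 9, where $d=2r$ and $L$ is polynomial in $r$.

(2) For every $\varepsilon>0$, it is NP-hard to approximate the independence number $\alpha$ of an $r$-vertex graph within $r^{1-\varepsilon}$ [18]. By adding a vertex adjacent to all others, we may assume that no vertex is isolated. Let the entries of $A$ be the vertices, owned by player 2, and let the exits be the edges. Each vertex leads to its incident edges.

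A round consists of a node $(m,v)$ and the nodes $(m',e)$ for one value $m'$ and all edges $e$ at $v$. Disjoint rounds with the same $m'$ have distinct, nonadjacent vertices. So there are at most $k\alpha$ disjoint rounds over $k$ values. This number is attained by taking $m'=m$ and $v$ in a maximum independent set.

By Lemma 7, $\mathsf{mem}(G(A,r))=\lceil r/\alpha\rceil$, which lies between $r/\alpha$ and $2r/\alpha$. Since $n\le r^2$, a ratio of $n^{1/2-\varepsilon}$ would approximate $\alpha$ within $2r^{1-2\varepsilon}$. ∎

Energy games are in NP ∩ coNP, so an oracle for them does not help to achieve these ratios in polynomial time unless NP = coNP. We leave open whether a ratio $F(d)\cdot L^{O(1)}$ is achievable for some function $F$, and whether Theorem 4(2) holds for $\mathsf{emem}$. The table summarizes our results.

| Problem | Update on states | Update on edges |
|---|---|---|
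| Exact minimum (already for Büchi) | NEXPTIME-complete | PSPACE-complete |
| Factor $L^{O(d)}$, fixed $d$ | reduces to energy games | reduces to energy games |
| Factor $2^{\gamma d}$, $d$ in the input | NP-hard | NP-hard |
| Factor $n^{1/2-\varepsilon}$, Büchi | NP-hard | open |

## 6 Relationship with Mean-payoff Parity Games

In a mean-payoff parity game with threshold $\nu$, player 1 must satisfy the parity condition and ensure that the lower limit of the average weight is at least $\nu$. The optimal threshold may require infinite memory, while finite memory suffices for every smaller threshold [9].

Let $\nu=a/b$ with $b>0$, written in binary and counted in $L$. A transducer of either kind wins this game iff every cycle of its strategy graph has even least priority and average weight at least $\nu$. This holds iff it wins the energy parity game with weights $b\cdot w-a$. Taking $\nu=0$ gives the reverse reduction.

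**Corollary 1.** *Theorems 2, 3 and 4 hold for the least finite memory that wins a mean-payoff parity game with a given rational threshold. In Theorem 3, "player 1 loses" is then read as "no finite-memory strategy wins".*
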